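# Undecidability of Input Optimization for Concave Discounted Programs with One State Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $I(v)$ be the least initial stock from which a discounted program yields the value $v$. We study deterministic, concave, monotone programs with rational data, one state variable, and many decision variables. For every rational discount factor in $(0,1)$, programs with linear constraints and a concave quadratic reward can have unique optimal plans that simulate a universal computer. It is undecidable whether $I(v)$ is an algebraic number, whether input iteration reaches it in finitely many steps, and whether the optimal plan exhausts the stock or converges to a cycle (Theorem 3.1). One squared variable in an otherwise linear program suffices; alternatively, the reward can be strictly concave. If semidefinite constraints are allowed, the inequality $I(v)\le x$ is itself undecidable, for a fixed program (Theorem 3.2). An example with twelve activities is solved explicitly.

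**Key Words.** Inverse dynamic programming, infinite-horizon convex programs, optimal growth, supporting prices, undecidability.

## 1. Introduction

A plan of capital accumulation turns an initial stock into a stream of rewards. It can be optimized from either end:

**(P) Primal Problem.** For a stock $x$, determine the greatest discounted reward $V(x)$ and a plan that earns it.

**(D) Dual Problem.** For a target $v$, determine the least stock $I(v)$ that suffices and a plan that meets the target from it.

The inverse relation between these problems was developed by Iwamoto (Ref. 1). Ben-Israel and Flåm (Ref. 2) treated discounted monotone programs with one state variable. They approximated $I$ by an input iteration, and carried it out in closed form for a concave consumption model. This paper asks whether such problems can be solved exactly in general. The answer is negative, even when the model is concave and is specified by finitely many rational numbers.

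It is known that concave models can have complicated optimal plans. Boldrin and Montrucchio (Ref. 3) and Mitra and Sorger (Ref. 4) showed how to make a prescribed smooth or Lipschitz map the optimal policy, by writing it into the reward. Nishimura and Yano (Ref. 5) found chaos in dynamic linear programs. Chaos, however, does not exclude an explicit solution.

Undecidability results for piecewise affine systems classically use at least two state variables (Ref. 6). The closest result for convex optimization known to us is due to Löfberg (Ref. 7): stability of linear-quadratic predictive control is undecidable with three state variables. There, an undecidable piecewise affine system is written into a one-period problem. In one dimension, undecidability is known for maps with nonlinear pieces (Ref. 8) and for switching among fractional linear maps (Ref. 9). Neither is a convex optimization problem.

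Theorem 3.1 needs one state variable, linear constraints, and one quadratic term. The computation is carried jointly by the stock and its shadow price. Both are power series in a small parameter, and the plan shifts their digits at different speeds. A single first-order condition makes the digits of the price reappear later as digits of the stock. The idea of matching two expansions read at different speeds comes from Dube's work on self-affine sets (Ref. 10; see also Ref. 11). Here the matching must be enforced by optimality and be compatible with concavity.

Section 2 describes the programs and the machines that they simulate. Section 3 establishes a price test (Proposition 3.1), a change of discount factor (Proposition 3.2), and the results for quadratic programs (Theorem 3.1) and semidefinite programs (Theorem 3.2). Section 4 contains the example.

## 2. Model

An *activity* $\alpha=(a,b,c)$ uses the stock $a\ge0$, delivers the stock $b\geq 0$ one period later, and pays $c$. We are given a compact set $A$ of activities, at least one of which has $a=0$. A decision $u$ is a probability distribution on $A$, with means $a(u),b(u),c(u)$. A *plan* from $x_0\ge0$ satisfies

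$$a(u_t)\le x_t,\qquad x_{t+1}=b(u_t),\qquad t=0,1,\ldots.$$

The reward is $r(u)=c(u)-Q(u)$. For a rational $\delta\in(0,1)$, put

$$V(x_0):=\max\sum_{t=0}^\infty\delta^t r(u_t),\qquad I(v):=\inf\{x\ge0: V(x)\ge v\}.$$

Each program below satisfies one of two assumptions.

**Assumption 2.1. Quadratic Program.** The set $A$ is finite and rational, and $Q$ is a positive-semidefinite quadratic form with rational coefficients.

Such a program has a *single square* if $Q(u)$ is a positive multiple of the squared weight of one activity, called the *squared activity*. It is *strictly concave* if $Q$ is positive definite.

**Assumption 2.2. Semidefinite Program.** We have $Q=0$, and $A$ is a finite union of arcs $(a(s),b(s),c(s))$, $0\le s\le1$, given by polynomials with rational coefficients. Constant arcs are allowed.

To explain the name, let the degrees be at most $2d$. The means are linear in the moments $\mu_0,\ldots,\mu_{2d}$ of the measures placed on the arcs. A vector consists of the moments of a nonnegative measure on $[0,1]$ iff the matrices

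$$(\mu_{i+j})_{i,j=0}^{d},\qquad(\mu_{i+j+1}-\mu_{i+j+2})_{i,j=0}^{d-1}$$

are positive semidefinite (Ref. 12, Chapter III). Thus, the decisions may be regarded as finite-dimensional vectors subject to linear matrix inequalities.

Both classes satisfy Assumptions 2.1–2.3 of Ref. 2. Optimal plans exist, and $V$ is concave, nondecreasing, and upper semicontinuous. Hence, for $x\geq0$,

$$I(v)\le x\iff V(x)\ge v. \tag{1}$$

For a bounded, continuous, nondecreasing $V^{(0)}$, let $V^{(T)}$ be the value of the $T$-period problem with terminal reward $V^{(0)}$. The *input iteration* of Ref. 2, Theorem 3.2, generates the functions

$$I^{(T)}(v)=\inf\{x\ge0:V^{(T)}(x)\ge v\}.$$

We turn to the machines. A two-counter machine has finitely many instructions. Each one halts, or increments a counter, or branches on whether a counter is zero and decrements it if not. There is such a machine for which the set

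$$H:=\{N\ge0:\text{ the machine halts when started with counters }(N,0)\}$$

is undecidable (Ref. 13, Chapter 14). We fix one, and use a variant of Minsky's prime-power coding.

**Lemma 2.1.** Let $m$ be one of the numbers $2^5,2^{11},2^{17},\ldots$. There are finitely many *labels* $\ell$, with integer *speeds* $1\le i_\ell\le m/4$ and multipliers $\lambda_\ell:=(m-i_\ell)/i_\ell\ge3$, an initial label $\ell_0$, and a successor rule $g$, such that the run

$$n_0=m3^N,\qquad n_{k+1}=\lambda_{\ell_k}n_k,\qquad \ell_{k+1}=g(\ell_k,\;n_k\bmod 21) \tag{2}$$

has the following properties:

(i) it stops, by reaching the extra symbol $\ell_k=\mathrm{halt}$, iff $N\in H$;

(ii) every $n_k$ is an integer, divisible by $i_{\ell_k}$ whenever $\ell_k\ne\mathrm{halt}$;

(iii) if it never stops, labels of speed 1 occur infinitely often.

**Proof.** Represent the counters $(N_1,N_2)$ by any number $n=m3^{N_1}7^{N_2}n'$, with $n'$ a positive integer prime to 21. Each nonhalting instruction begins with a label of speed 1. Its multiplier $m-1\equiv31\pmod{63}$ is prime to 21, so the counters are unchanged. The residue $n\bmod21$ tells $g$ which counters vanish.

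If a counter is to change, a second label follows. The speeds $m/4$ and $m/8$ give the multipliers $3$ and $7$, which increment. The speeds $3m/16$ and $7m/32$ give $13/3$ and $25/7$, which decrement. The last two are used only when $3\mid n$ and $7\mid n$, respectively. All three properties follow. □

## 3. Input Optimization

Our plans will be certified by prices, in the usual manner of convex duality (Ref. 14). Let $p_t>0$ be bounded and bounded away from zero. The *marginal profit* of $\alpha=(a,b,c)$ along a plan is

$$\pi_t(\alpha):=c-\frac{\partial Q}{\partial u_\alpha}(u_t)+\delta p_{t+1}b-p_ta .$$

The plan is *supported* if, for each $t$, $a(u_t)=x_t$ and $u_t$ is concentrated on maximizers of $\pi_t$.

Our single-square programs come with a partition of $A$ into *blocks*. Apart from the squared activity, a block has at most two members. When it has two, we require that they satisfy

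$$\delta(b-b')^2<(a-a')^2. \tag{3}$$

A supported plan is *strictly supported* if, for each $t$, $\pi_t$ is constant on some block $B_t$ and is smaller by at least $1/4$ everywhere else.

**Proposition 3.1.** A supported plan is optimal. A strictly supported plan is the only optimal plan from its initial stock.

**Proof.** Let $(x'_t,u'_t)$ be another plan from $x_0$. Expanding $Q$ at $u_t$ gives

$$\begin{aligned}&[r(u_t)+\delta p_{t+1}x_{t+1}-p_tx_t]-[r(u'_t)+\delta p_{t+1}x'_{t+1}-p_tx'_t]\\&\qquad=\int\pi_t\,d(u_t-u'_t)+Q(u'_t-u_t)+p_t\,[x'_t-a(u'_t)].\end{aligned}$$

All three terms on the right are nonnegative. After multiplication by $\delta^t$ and summation, the price terms on the left cancel. This proves optimality.

If the second plan is also optimal, all three terms vanish. Under strict support, $u'_t$ is then carried by $B_t$, gives the squared activity the same weight as $u_t$, and satisfies $a(u'_t)=x'_t$. By (3), $x'_t=x_t$ forces $u'_t=u_t$. Uniqueness follows by induction. □

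The next result lets us work with small discount factors only.

**Proposition 3.2.** Consider a semidefinite program, or a single-square program with blocks, with discount factor $\delta^2$. Let a rational $R>0$ bound $a,b,|c|$ and the coefficient of $Q$. There is a program of the same kind with discount factor $\delta$ in which every (strictly) supported plan with prices at most $R$ becomes a (strictly) supported plan with

$$x'_{2t}=x_t,\qquad x'_{2t+1}=L+\kappa x_{t+1}.$$

Its value is increased by $Lx_0+\delta C/(1-\delta^2)$. Here, $L\ge1$, $\kappa>0$, and $C$ are rational constants.

**Proof.** In the semidefinite case, take $\kappa=1$. Otherwise, take $\kappa^2>\delta$ so close to $\delta$ that $\delta\kappa^2(b-b')^2<(a-a')^2$ for the pairs in the blocks. Put $C=(1+\delta)L^2/2$. Replace each activity $(a,b,c)$ by

$$(a,\;L+\kappa b,\;c+La),$$

keep $Q$, and add a block of two *storage* activities

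$$(L+\kappa s,\;s,\;C-\delta Ls),\qquad s\in\{0,R\}.$$

Condition (3) holds for the new blocks. Use $u_t$ at date $2t$, and storage with mean $s=x_{t+1}$ at date $2t+1$. Take the prices

$$p'_{2t}=L+p_t,\qquad p'_{2t+1}=\delta p_{t+1}/\kappa .$$

The marginal profits are as follows, where the $O(L)$ bounds depend only on $\delta,\kappa,R$.

| | Old activity $\alpha$ | Storage |
|---|---|---|
| Date $2t$ | $\pi_t(\alpha)+\delta^2p_{t+1}L/\kappa$ | $C-L^2+O(L)$ |
| Date $2t+1$ | $\delta L^2+O(L)$ | $C-\delta p_{t+1}L/\kappa$ |

Since $L^2-C=C-\delta L^2=(1-\delta)L^2/2$, support and strict support are preserved for large $L$. The new value is

$$\sum_t\delta^{2t}\,[r(u_t)+Lx_t+\delta C-\delta^2Lx_{t+1}],$$

which telescopes as asserted. □

We can now state the main result.

**Theorem 3.1. Quadratic Programs.** Let $\delta\in(0,1)$ be rational. There are a rational target $v$, a bounded nondecreasing piecewise linear $V^{(0)}$ with rational data, and a computable sequence of quadratic programs $\mathcal P_0,\mathcal P_1,\ldots$ with discount factor $\delta$ and a common number of activities, with the following properties.

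In $\mathcal P_N$, the input $I(v)$ is finite, exactly one plan attains $v$ from $I(v)$, and these statements are equivalent:

(i) $N\in H$;

(ii) $I(v)$ is an algebraic number;

(iii) $I^{(T)}(v)=I(v)$ for some $T$;

(iv) the plan has $x_t=0$ for some $t$;

(v) $x_t-\bar x_t\to0$ for some periodic sequence $\bar x_t$;

(vi) $I(v)$ strictly increases if the payment $c$ of the sole activity with $a=0$ is lowered by 1.

Thus, each of (ii)–(vi) is undecidable. The programs can all be taken to have a single square, and then $I(v)$ is rational for $N\in H$. Alternatively, they can all be taken strictly concave.

**Proof.** Let $d$ be the denominator of $\delta$. Choose $m$ in Lemma 2.1 so large that

$$\delta^{m-1}\le d^{-12}. \tag{4}$$

We first use the discount factor $\eta:=\epsilon^m$, where $\epsilon:=\delta^{2^\nu}$ and $\nu$ is large. All $O(\epsilon)$ estimates below are uniform in $N$ and in time.

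**(a) The activities.** Add a label "start," with speed $m/4$ and $g(\mathrm{start},\cdot)=\ell_0$. A *mode* is a triple $q=(\ell,j,\sigma)$, consisting of a label, a residue modulo 21, and a sign. Put $q_0=(\mathrm{start},0,+1)$. A *move* is a pair $(q,e)$ with $e\in\{0,\sigma\}$. Its speed $i$ and next mode $q'$ are defined as follows.

- If $e=0$, then $i=i_\ell$ and $q'=(\ell,j+i,\sigma)$.
- If $e=\sigma$ and $\ell':=g(\ell,j)\neq\mathrm{halt}$, then $i=i_{\ell'}$ and $q'=(\ell',i,-\sigma)$.
- If $e=\sigma$ and $g(\ell,j)=\mathrm{halt}$, the move is *final*.

Assign distinct positive multiples of 3, denoted $\xi_q$, to the modes and to two further symbols $q=G,E$. Put

$$K=3+\max_q\xi_q,\qquad W(x)=Kx-x^2/2,\qquad \Phi_q(y)=W(\xi_q)+W'(\xi_q)y .$$

There are five kinds of blocks.

(B1) Each nonfinal move has two activities, indexed by $y=\pm1$. With $h=e+\epsilon^iy$, they are

$$a=\xi_q+h,\qquad b=\xi_{q'}+y,\qquad c=\Phi_q(h)-eh+e^2/2-\eta\Phi_{q'}(y).$$

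(B2) Each final move has two activities, indexed by $y=\pm1$. With $h=e+\epsilon y$, they are

$$a=\xi_q+h,\qquad b=0,\qquad c=\Phi_q(h)-eh+e^2/2 .$$

(B3) The *gate* has three activities, indexed by $(w,y)=(0,0),(1,1),(1,0)$:

$$a=\xi_G+\epsilon w,\qquad b=\xi_{q_0}+y,\qquad c=\Phi_G(\epsilon w)-\eta\Phi_{q_0}(y).$$

The last of these is the squared activity, with coefficient $\eta/2$ in $Q$.

(B4) The *entry* has two activities, indexed by $y=\pm1$:

$$a=\xi_E+\epsilon y,\qquad b=\beta_N:=\xi_G+\epsilon^{1+n_0/2},\qquad c=\Phi_E(\epsilon y).$$

(B5) The *null* block has the single activity $(0,0,0)$.

Only $\beta_N$ depends on $N$. Since $2i<m$, condition (3) holds for the discount factor $\eta$. Within a block, $a,b,c$ are affine in the indices. Hence, the same formulas describe a mixture in terms of its mean indices.

Give these blocks the *sites* $\xi_q+e$ (for a move), $\xi_G$, $\xi_E$, and $0$. The sites are distinct integers. Every activity in the block at site $s$ satisfies

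$$a=s+O(\epsilon),\qquad b=O(1),\qquad c=W(s)+O(\epsilon). \tag{5}$$

**(b) The stock and price series.** Let $k^*$ be the index at which the run (2) halts, with $k^*=\infty$ if $N\notin H$. Define

$$D_0=n_0/2,\qquad D_{k+1}=D_k+n_k\quad(k\le k^*),\qquad \rho_k=(-1)^k\epsilon^{D_k}\quad(k\le k^*+1).$$

Generate moves $(q_t,e_t)$, with speeds $i_t$, starting from $q_0$ and $S_0=0$. The rule is

$$e_t=\begin{cases}(-1)^k,&\text{if }S_t=D_k\text{ for some }k,\\0,&\text{otherwise,}\end{cases}\qquad S_{t+1}=S_t+i_t .$$

The starting speed $m/4$ divides $D_0$. By Lemma 2.1(ii) and induction, $S_t$ lands on each $D_k$, $k\le k^*$, at some date $\tau_k$. For $k\ge1$, the mode at that date is $(\ell_{k-1},n_{k-1}\bmod21,(-1)^k)$. The speed is therefore $i_{\ell_k}$ for $\tau_k\le t<\tau_{k+1}$. If $k^*<\infty$, the move at $\tau_{k^*}$ is final.

Put $S'_t=mt-S_t$. Then, $S'_{\tau_0}=3D_0=D_1$. Between $\tau_k$ and $\tau_{k+1}$, $S'_t$ increases by $\lambda_{\ell_k}n_k=n_{k+1}$. Hence,

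$$S_{\tau_k}=D_k,\qquad S'_{\tau_k}=D_{k+1}. \tag{6}$$

For each date $t$ at which a move is made, set

$$y_t=\epsilon^{-S_t}\sum_{k\le k^*+1,\ D_k\ge S_t}\rho_k,\qquad z_t=-\epsilon^{-S'_t}\sum_{k\le k^*,\ \tau_k\ge t}\rho_{k+1}.$$

These are alternating sums with decreasing terms, so $|y_t|,|z_t|\le1$. By (6), at a nonfinal move,

$$y_t=e_t+\epsilon^{i_t}y_{t+1},\qquad z_t=e_t+\epsilon^{m-i_t}z_{t+1}. \tag{7}$$

At a final move, $y_t=e_t(1-\epsilon^{n_{k^*}})$ and $z_t=e_t$. Moreover,

$$y_0+z_0=\rho_0<1,\qquad y_0>0,\qquad z_0>0. \tag{8}$$

**(c) The optimal plan.** It is convenient to start the clock at $-2$. From any stock

$$x_{-2}\in J:=[\xi_E-\epsilon,\xi_E+\epsilon],$$

use the entry mixture with $a(u)=x_{-2}$. This gives $x_{-1}=\beta_N=\xi_G+\epsilon\rho_0$. Next, use the gate with weights $1-\rho_0,\ y_0,\ z_0$. By (8), this is a decision with mean indices $(\rho_0,y_0)$.

At date $t\ge0$, use the block of the move $(q_t,e_t)$, with mean $h=y_t$. By (7), the stocks are $x_t=\xi_{q_t}+y_t$. After a final move, use the null activity forever. Take the prices

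$$p_{-2}=W'(\xi_E),\qquad p_{-1}=W'(\xi_G)-\eta z_0/\epsilon,\qquad p_t=W'(\xi_{q_t})-z_t,$$

and $p_t=K$ after a final move.

We claim that this plan is strictly supported. First, the marginal profit is constant on the block in use. For (B1), its coefficient of $y$ is

$$\epsilon^{i_t}(z_t-e_t)-\eta z_{t+1}=0,$$

by (7). For (B2), the coefficient is $\epsilon(z_t-e_t)=0$. For (B4), it is $\epsilon(W'(\xi_E)-p_{-2})=0$. On (B3), we have $\partial Q/\partial u_\alpha=\eta z_0(w-y)$, so the coefficients of $w$ and $y$ are

$$\epsilon W'(\xi_G)-\eta z_0-\epsilon p_{-1}=0,\qquad \eta\,[z_0+p_0-W'(\xi_{q_0})]=0 .$$

Second, if the block in use has site $s$, then $p_t=W'(s)+O(\epsilon)$, where $W'(s)\ge2$. By (5), an activity at site $s'$ has marginal profit

$$W(s')-W'(s)s'+O(\epsilon)=W(s)-W'(s)s-(s'-s)^2/2+O(\epsilon). \tag{9}$$

Distinct sites differ by at least 1, so the claim holds for small $\epsilon$. The same argument applies to the plan that uses the null activity forever from stock 0.

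**(d) The value.** The terms $\Phi_{q_t}$ telescope, leaving

$$V(\beta_N)=\Phi_G(\epsilon\rho_0)-\eta z_0^2/2-\eta\sum_{k\le k^*}\eta^{\tau_k}(e_{\tau_k}y_{\tau_k}-1/2).$$

By (6), $\eta^{\tau_k}=\epsilon^{D_k+D_{k+1}}$. Thus, the $k$th summand equals $-\rho_{k+1}(\rho_k/2+\sum_{l>k}\rho_l)$. Since $z_0=-\sum_{l\ge1}\rho_l$, we also have

$$2\sum_k\rho_{k+1}\sum_{l>k}\rho_l=z_0^2+\sum_k\rho_{k+1}^2 .$$

Consequently,

$$V(\beta_N)=\Phi_G(\epsilon\rho_0)-\eta\Omega/2,\qquad \Omega:=\sum_{k\le k^*}\left(\epsilon^{D_k+D_{k+1}}-\epsilon^{2D_{k+1}}\right), \tag{10}$$

$$V(x)=\Phi_E(x-\xi_E)+\eta V(\beta_N),\qquad x\in J. \tag{11}$$

If $N\in H$, then $\Omega$ is rational. If $N\notin H$, we show that it is transcendental. Let $\bar d=d^{2^\nu}$ be the denominator of $\epsilon$. Take any of the infinitely many $k$ for which $\ell_k$ has speed 1. All multipliers are at least 3, so $D_{k+1}\le2n_k$. The partial sum of $\Omega$ through index $k$ therefore has denominator dividing $\bar d^{\,4n_k}$. The remainder is positive and, by (4), less than

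$$\epsilon^{D_{k+1}+D_{k+2}}\le\epsilon^{n_{k+1}}=\epsilon^{(m-1)n_k}\le(\bar d^{\,4n_k})^{-3}.$$

So infinitely many distinct fractions $f/f'$ satisfy $0<|\Omega-f/f'|\le f'^{-3}$. This is impossible for a rational number, and Roth's theorem (Ref. 15) excludes it for an algebraic irrational.

**(e) The prescribed discount factor.** We have $\eta=\delta^M$, where $M=m2^\nu$ is a power of 2. Apply Proposition 3.2 repeatedly to obtain the discount factor $\delta$. Its constants can be chosen independently of $N$, because the data and prices are uniformly bounded and the entry pair has $b=b'$. This defines the single-square programs $\mathcal P_N$.

The plans of (c) remain strictly supported. Their original stocks appear at every $M$th date, and all intervening stocks are at least 1.

**(f) The strictly concave version.** Write $u_B$ for the part of a vector $u$ in block $B$, and $|u_B|$ for the sum of its coordinates. Extend $a(\cdot),b(\cdot)$ linearly. In the programs of (e), replace $Q$ by

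$$\tilde Q(u)=Q(u)+\frac1{16}\sum_B|u_B|^2+\frac\theta2\sum_B\left[a(u_B)^2-\delta b(u_B)^2\right].$$

The first two terms form a positive-semidefinite form. Its kernel consists of the vectors with zero block sums that vanish at the squared activity. By (3), the last sum is positive at every nonzero vector of this kernel. Compactness of the unit sphere, and of the interval $[\xi_G,\xi_G+\epsilon]$ containing all $\beta_N$, shows that $\tilde Q$ is positive definite for small rational $\theta>0$, uniformly in $N$.

Replace the prices by $p_t-\theta x_t$. On the block in use, each marginal profit falls by exactly $1/8$, because the terms in $\theta$ cancel. Elsewhere, it changes by $O(\theta)$. For small $\theta$, our plans thus remain supported. They are uniquely optimal by strict concavity, and their values fall by $\theta x^2/2+1/[16(1-\delta)]$, where $x$ is the initial stock.

**(g) The equivalences.** In either version, the value on $J$ is the right side of (11) plus a polynomial $\psi(x)$. This polynomial has rational coefficients, is independent of $N$, and is increasing on $J$ if $\theta$ is small. In the single-square version, it is affine. Put

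$$v=W(\xi_E)+\psi(\xi_E).$$

The last term of (11) is $O(\epsilon^2)$, whereas $W'(\xi_E)\ge3$. So $v$ lies strictly between the values at the endpoints of $J$. Hence, $I(v)$ is the unique solution of $V(x)=v$ in $J$, and our plan is the only one attaining $v$ from it. By (d), $I(v)$ is algebraic iff $N\in H$, and it is then rational if $\psi$ is affine. This settles (ii).

If $N\in H$, the plan reaches stock 0 and follows a cycle from then on. If $N\notin H$, all stocks are at least 1. In the latter case, the distance from the original stock $x_t$, $t\ge0$, to the multiples of 3 is within $\epsilon$ of $|e_t|$. Statement (v) would therefore make $|e_t|$ eventually periodic. This is impossible, since $\tau_{k+1}-\tau_k\ge n_k/m\to\infty$. This settles (iv) and (v).

The optimal cycle through 0 does not depend on $N$, and its stocks and their values are rational. Let $V^{(0)}$ interpolate $V$ linearly at these stocks and be constant beyond the largest. Since $V$ is concave and nondecreasing, $V^{(0)}\le V$, and hence $V^{(T)}\le V$. If $N\in H$, following our plan until it is on the cycle gives $V^{(T)}(I(v))=v$. Thus, $I^{(T)}(v)=I(v)$ for all large $T$. On the other hand, the Tarski–Seidenberg theorem shows that $\{x:V^{(T)}(x)\ge v\}$ is semialgebraic over the rationals. So $I^{(T)}(v)$ is always algebraic or $+\infty$, and (iii) implies (ii).

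Finally, lowering a payment cannot lower $I(v)$. By (1) and uniqueness, the change in (vi) leaves $I(v)$ unchanged iff our plan never uses the null activity, that is, iff $N\notin H$. □

For the primal problem, one program suffices.

**Corollary 3.1.** For every rational $\delta\in(0,1)$, there are a fixed quadratic program and a computable sequence of rational stocks $\beta_N$ such that the optimal plan from $\beta_N$ is unique, and each of properties (iv) and (v) holds for it iff $N\in H$. The program can be taken to have a single square, or to be strictly concave.

If $\delta=\epsilon^{32}$ with $\epsilon$ rational and sufficiently small, one can arrange that the stock is eventually zero forever when $N\in H$, and is always at least 1 otherwise.

**Proof.** From date $-1$ on, the plan in (c) does not use the entry block. The estimates for that block use only a bound on its output. The plan from $\beta_N$ is therefore strictly supported in the program built for $N=0$ as well, and (e), (f) apply to it. For the last assertion, take $m=32$ and omit (e). Condition (4) was needed only for transcendence. □

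Theorem 3.1 does not concern the comparison of $I(v)$ with a given rational number. For that question, we allow curved activities. The proof combines a counter-machine map in the spirit of Ref. 8 with the quadratic-potential method of Refs. 3 and 4.

**Theorem 3.2. Semidefinite Programs.** For every rational $\delta\in(0,1)$, there is a fixed semidefinite program with discount factor $\delta$ for which no algorithm decides, given rational $x\geq0$ and $v$, whether $I(v)\le x$.

**Proof.** Take $m=32$ in Lemma 2.1. Choose distinct positive multiples of 4, denoted $\xi_\ell$, $\xi_{\ell,j}$, and $\xi_{\rm halt}$, where $\ell$ is a label and $j$ is a residue modulo 21. Define a map $\varphi$ by $\varphi(0)=0$ and, for $0\le s\le1$,

$$\begin{aligned}\varphi(\xi_\ell+s^{i_\ell})&=\xi_{\ell,0}+s^{i_\ell}+s^m,\\ \varphi(\xi_{\ell,j}+s/2)&=\xi_{\ell,j+1}+2s,\\ \varphi(\xi_{\ell,j}+1+s)&=\xi_{g(\ell,j)}+s,\\ \varphi(\xi_{\rm halt}+s)&=0 .\end{aligned}$$

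The first rule sends the offset $y$ to $y+y^{1+\lambda_\ell}$. Thus, $\varphi$ is Lipschitz on each of finitely many disjoint compact intervals, and so has a Lipschitz constant $\Lambda$ on their union.

For an integer $n\ge1$, the first rule takes $\xi_\ell+4^{-n}$ to $\xi_{\ell,0}+4^{-n}(1+4^{-\lambda_\ell n})$. The second then applies exactly $n$ times, and the third gives

$$\xi_{g(\ell,\,n\bmod21)}+4^{-\lambda_\ell n}.$$

Hence, the orbit $x_t$ of $x^N:=\xi_{\ell_0}+4^{-n_0}$ follows (2) and is defined for all $t$. It visits the halting interval $[\xi_{\rm halt},\xi_{\rm halt}+1]$ once if $N\in H$, and never otherwise.

Choose $\eta=\delta^{2^\nu}$ with $\eta\Lambda^2\le1/2$. Let $W(x)=Kx-x^2/2$, with $K=3+\max\xi$. For each $a$ in the domain of $\varphi$, introduce the activity

$$(a,\;\varphi(a),\;W(a)-\eta W(\varphi(a))),$$

and deduct $1/8$ from its payment if $a$ is in the halting interval. This program satisfies Assumption 2.2.

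Follow the orbit, with discount factor $\eta$ and prices $p_t=W'(x_t)\ge1$. Before the deduction, the marginal profit at $x_t$ exceeds that at $a$ by

$$\tfrac12(a-x_t)^2-\tfrac\eta2\,(\varphi(a)-\varphi(x_t))^2\ge\tfrac14(a-x_t)^2 .$$

The deduction reduces this difference only when $x_t$ is in the halting interval and $a$ is not. In that case, $|a-x_t|\ge1$. So the plan is supported, and telescoping gives

$$V(x^N)=\begin{cases}W(x^N),&N\notin H,\\ W(x^N)-\eta^T/8,&\text{if }x_T\text{ is in the halting interval.}\end{cases}$$

Applying Proposition 3.2 $\nu$ times changes the discount factor to $\delta$. It adds $\psi(x^N)$ to these values, for a fixed rational affine function $\psi$. By (1), in the resulting program,

$$I\big(W(x^N)+\psi(x^N)\big)\le x^N\iff N\notin H.\qquad\square$$

**Remark 3.1.** These results concern exact and long-run questions. At a rational stock, $V$ can still be computed to any prescribed accuracy by truncating the horizon. We have not determined whether $I(v)\le x$ is decidable under Assumption 2.1, nor whether Theorem 3.1 has a counterpart for finitely many activities with $Q=0$.

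## 4. Example

The mechanism of Theorem 3.1 can be seen without a machine. Take $\epsilon=10^{-2}$, $\delta=\epsilon^3$, and $W(x)=6x-x^2/2$. Use one mode, placed at 2, with three moves $e=-1,0,1$, all of speed 1. Place the gate at 4 and the entry at 5. This gives twelve activities:

| Indices | $a$ | $b$ | $c$ |
|---|---|---|---|
| $e=0,\pm1$; $y=\pm1$ | $2+e+\epsilon y$ | $2+y$ | $10+(4-e)(e+\epsilon y)+e^2/2-\delta(10+4y)$ |
| $(w,y)=(0,0),(1,1),(1,0)$ | $4+\epsilon w$ | $2+y$ | $16+2\epsilon w-\delta(10+4y)$ |
| $y=\pm1$ | $5+\epsilon y$ | $4+\epsilon^2$ | $17.5+\epsilon y$ |
| null | $0$ | $0$ | $0$ |

Let $Q$ be $\delta/2$ times the squared weight of the gate activity $(1,0)$.

Here, $S_t=t$ and $S'_t=2t$, so (6)–(8) hold with $m=3$ and $\tau_k=D_k=2^k$. The error term in (9) is at most

$$10\epsilon+6\epsilon^2+36\delta<0.11 .$$

The margin between blocks is thus at least $0.5-0.22>1/4$, and the plan of step (c) is uniquely optimal. Formulas (10) and (11) yield

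$$I(17.5)=4.9999839998+5\cdot10^{-13}\,\Omega,$$

where

$$\Omega=\sum_{k\ge0}\left(10^{-6\cdot2^k}-10^{-8\cdot2^k}\right)=0.000000\,99\,0000\,9999\,00000000\,99999999\ldots.$$

The runs of zeros and nines have unbounded lengths, so this optimal input is irrational.

Count time from the period after the gate. The optimal stock then stays within $0.01$ of 2, except at the dates $1,2,4,8,\ldots$. At those dates, it is alternately within $0.01$ of 3 and of 1. The plan spends ever longer intervals near one level and leaves it after each of them.
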